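# Zeno++ Revisited: Error Bounds from a Single Accepted Update

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the two main theorems of Xie, Koyejo and Gupta on Zeno++, a Byzantine-tolerant asynchronous Stochastic Gradient Descent (SGD) algorithm. The acceptance of a single update forces an inequality between the constants in the theorems, and the error bounds follow without any analysis of the trajectory. The resulting bounds hold on every run, have a smaller additive term, and need no smoothness, delay bound or restriction on the learning rate. The proof also shows that the published bounds never improve on the assumed gradient bound, so they do not certify convergence.

## 1 Introduction

In asynchronous training, a server updates the model whenever a worker sends it a gradient. If some workers are Byzantine, the server must judge each message on its own. Zeno++ (Xie et al., 2020) rescales the message and compares it with a gradient computed on validation data. Its authors prove one error bound under the Polyak–Łojasiewicz (PL) inequality, and another for general non-convex objectives.

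Their proof follows the iterates, and so has three things to control:

- **Validation error.** Young's inequality transfers the acceptance test from the validation gradient to the true gradient.
- **Staleness.** The resulting error is split into noise and drift, and the drift is estimated over a window of $k$ steps.
- **Accumulation.** Smoothness gives a one-step inequality in expectation, which is then unrolled over $T$ steps.

We avoid all three by asking when the test can be passed at all. By Cauchy–Schwarz, no candidate scores higher than the validation gradient itself. One accepted update therefore bounds the penalty weight $\rho$ from above. The theorems assume a bound on $\rho$ from below. Comparing the two shows that the claimed error level holds at every point of the space. We contribute the following:

- We prove both error bounds, in a stronger form and under fewer hypotheses, in a few lines.
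- We cover the case of the PL bound in which the contraction factor is negative, which the original recursion does not reach.
- We show that the additive error term cannot be made small by tuning the hyperparameters.

## 2 Related Work

Zeno++ builds on the synchronous algorithm Zeno (Xie et al., 2019). Other asynchronous defenses use Lipschitz filtering (Damaskinos et al., 2018), buffers (Yang & Li, 2020) or weighted aggregation (Dahan & Levy, 2024). Velicheti et al. (2021) adapt Zeno++ to clustered federated learning, and Fang et al. (2022) analyze a different validation test under strong convexity. Roberts & Smyth (2022) simplify the convergence theory of synchronous Byzantine-resilient SGD.

It is known that bounded gradients conflict with growth conditions. Nguyen et al. (2018) show this for strong convexity, and Karimi et al. (2026, Section 3) point it out for the PL inequality. Masiha et al. (2026, Theorem 2.1) use gradient flow to prove that a function with Lipschitz gradient is constant if it satisfies a global PL inequality with exponent in $[1,2)$. We use an observation of this kind for one case of Theorem 1 and claim no novelty for it. We prove it by quadratic penalization, a standard device from variational principles (Ekeland, 1974; Borwein & Preiss, 1987).

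The only earlier proof of the two Zeno++ bounds that we know is the original one. Besides being shorter, ours dispenses with three conditions which that proof uses tacitly:

- **Lipschitz gradients.** The original drift estimate needs $\nabla F$ to be Lipschitz, although smoothness is defined only by an upper quadratic bound.
- **Variance along the run.** The original proof applies the variance bound to whichever validation gradient is in use when a message is accepted. We apply it at one deterministic point.
- **A nonnegative contraction factor.** Unrolling the PL recursion requires $1-\alpha\sqrt\gamma\ge0$, which is not among the hypotheses.

## 3 Model

We use the setting of Xie et al. (2020). There are $m$ workers with data distributions $\mathcal D_1,\dots,\mathcal D_m$, and the goal is to minimize
$$F(x)=\frac1m\sum_{i=1}^m\mathbb E_{z\sim\mathcal D_i}f(x;z),\qquad x\in\mathbb R^d .$$
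The server draws batches $z_1,\dots,z_{n_s}$ from a validation set $\mathcal S$. Each batch defines a random function $f_s(x)=\frac1{n_s}\sum_j f(x;z_j)$. Both $F$ and $f_s$ are differentiable, and $\|\cdot\|$ is the Euclidean norm.

**Definition 1 (Threat model).** An honest worker sends a mini-batch gradient evaluated at a past iterate, however old. A Byzantine worker may send any vector. Any number of workers may be Byzantine.

## 4 Methodology

Zeno++ has a learning rate $\gamma>0$, a penalty weight $\rho>0$ and a tolerance $\epsilon\ge0$.

**Algorithm 1 (Zeno++ server; Xie et al., 2020).** Start from $x_0$. Maintain a validation gradient $v=\nabla f_s(x_\tau)$, where $x_\tau$ is the current iterate or an earlier one, and refresh it in the background. For $t=1,2,\dots$:

1. Receive a candidate and rescale it to a vector $g$ with $\|g\|=\|v\|$.
2. Return to step 1 unless
$$\gamma\langle v,g\rangle-\rho\|g\|^2\ge-\gamma\epsilon. \tag{1}$$
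3. Set $x_t=x_{t-1}-\gamma g$.

As in the original paper, $T\ge1$ counts accepted updates. That paper leaves the sign of $\epsilon$ implicit, describing a nonzero $\epsilon$ as relaxing the test. Appendix B treats negative values for completeness.

## 5 Theoretical Guarantees

We recall two definitions and then state the bounds. The proofs are in Appendix A.

**Definition 2 (Smoothness).** A function $h$ is $L$-smooth if $h(y)\le h(x)+\langle\nabla h(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y$.

**Definition 3 (PL inequality; Polyak, 1963).** A function $h$ with minimizer $x_*$ satisfies the PL inequality with constant $\mu>0$ if $h(x)-h(x_*)\le\frac1{2\mu}\|\nabla h(x)\|^2$ for all $x$.

### 5.1 Main Results

Both assumptions below are hypotheses of both original theorems.

**Assumption 1.** $F$ has a global minimizer $x_*$.

**Assumption 2.** For every $x$ and every validation batch,
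$$\|\nabla F(x)\|^2\le V_1,\qquad 0<V_2\le\|\nabla f_s(x)\|^2\le V_1 .$$
Moreover, $\mathbb E\|\nabla f_s(x)-\nabla F(x)\|^2\le V_3$ for every $x$.

Fix $\alpha>0$ and write
$$B_0=\frac{\sqrt\gamma}{\alpha}\,(V_3+\epsilon).$$
We begin with the PL case.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $F$ satisfy the PL inequality with constant $\mu$, and let $\rho\ge\frac{\alpha\sqrt\gamma V_1}{2\mu V_2}$. Every run of Algorithm 1 with $T$ accepted updates satisfies*
$$F(x_T)-F(x_*)\le(1-\alpha\sqrt\gamma)^T\,[F(x_0)-F(x_*)]+B_0 .$$

Without the PL inequality, we bound the gradients.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\rho\ge\frac{\alpha\sqrt\gamma V_1}{V_2}$. Every run of Algorithm 1 with $T$ accepted updates satisfies*
$$\frac1T\sum_{t=1}^T\|\nabla F(x_{t-1})\|^2\le B_0 .$$

**Remark 1 (The original theorems follow).** Xie et al. also assume that $F$ and $f_s$ are $L$-smooth, that $v$ is at most $k$ steps old, and that $\gamma<\min(1,1/L)$. Their first theorem assumes the PL inequality for $f_s$ as well. Under the same conditions on $\rho$, their two conclusions are
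$$\mathbb E[F(x_T)-F(x_*)]\le(1-\alpha\sqrt\gamma)^T[F(x_0)-F(x_*)]+B, \tag{2}$$
$$\frac1T\,\mathbb E\sum_{t=1}^T\|\nabla F(x_{t-1})\|^2\le\frac{\mathbb E[F(x_0)-F(x_*)]}{\alpha\sqrt\gamma\,T}+B, \tag{3}$$
where
$$B=\frac1\alpha\Big(\sqrt\gamma V_3+L^2k^2\gamma^{5/2}V_1+\frac{\sqrt\gamma}2V_1+\sqrt\gamma\epsilon+\frac{L\gamma^{3/2}}2V_1\Big).$$
Since $B_0\le B$ and $F(x_0)\ge F(x_*)$, taking expectations in Theorems 1 and 2 gives (2) and (3).

**Remark 2 (What the bounds say).** The proof shows that, once any update is accepted, $B_0\ge V_1/(2\mu)$ in Theorem 1 and $B_0\ge V_1$ in Theorem 2. Thus the factor $\sqrt\gamma$ in $B$ cannot be used to drive the error to zero. For hyperparameters that satisfy the condition on $\rho$ and push $B$ below these levels, the server rejects every message. This concerns the stated bounds only, and has no bearing on the reported experiments.

**Remark 3 (Local hypotheses).** On all of $\mathbb R^d$, the PL inequality and a bounded gradient force $F$ to be constant. The usual remedy is to impose the hypotheses only on a set $\mathcal X$ containing $x_*$ and the iterates. Our proofs of Theorem 2, and of Theorem 1 for $\alpha\sqrt\gamma\le1$, hold verbatim in that setting. We use the global degeneracy only when $\alpha\sqrt\gamma>1$.

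## 6 Examples

Two examples show that the main argument applies to non-constant objectives. Let $d=n_s=1$ and $f(x;z)=h(x)+zx$. Let $z$ be uniform on $\{\pm3\}$ for the workers and on $\{\pm2\}$ for the server, so that $F=h$. Wherever $|h'|\le1$, Assumption 2 holds with $(V_1,V_2,V_3)=(9,1,4)$. For $\epsilon=0$ and $\rho\le\gamma$, every candidate with the same sign as $v$ is accepted.

- The non-convex function $h(x)=1-\cos x$ satisfies the global hypotheses of the original non-convex theorem with $L=1$.
- The function $h(x)=x^2/2$ satisfies the local PL hypotheses of Remark 3 on $\mathcal X=[-1,1]$ with $\mu=1$. Each step has length at most $3\gamma$, so a run from $x_0=1/2$ stays in $\mathcal X$ for $T\le1/(6\gamma)$.

## 7 Conclusion

The error bounds of Zeno++ follow from Cauchy–Schwarz at one accepted update and the variance bound at one minimizer. A guarantee that reflects the algorithm's progress would need a different statement, with an error level below the assumed gradient bound.

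# Appendix

## A Proofs

Since $\nabla F(x_*)=0$, Assumption 2 at $x_*$ gives $V_2\le\mathbb E\|\nabla f_s(x_*)\|^2\le V_3$.

Take any accepted update. Since $\|g\|=\|v\|$, the test (1) and Cauchy–Schwarz give $\rho\|v\|^2\le\gamma\|v\|^2+\gamma\epsilon$. Multiplying by $V_2/\|v\|^2\le1$ yields
$$\rho V_2\le\gamma(V_2+\epsilon)\le\gamma(V_3+\epsilon)=\alpha\sqrt\gamma\,B_0. \tag{4}$$

**Proof of Theorem 1.** For every $x$, the PL inequality with the gradient bound, the condition on $\rho$, and (4) give in turn
$$F(x)-F(x_*)\le\frac{V_1}{2\mu}\le\frac{\rho V_2}{\alpha\sqrt\gamma}\le B_0 .$$
Take $x=x_T$. If $\alpha\sqrt\gamma\le1$, the term $(1-\alpha\sqrt\gamma)^T[F(x_0)-F(x_*)]$ is nonnegative, and we are done.

For $\alpha\sqrt\gamma>1$ we show that this term is zero. By the last display $F$ is bounded above, so the continuous function $y\mapsto F(y)-\frac\mu2\|y-x_0\|^2$ has a maximizer $y$. There $\nabla F(y)=\mu(y-x_0)$. Maximality and the PL inequality now give
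$$F(x_0)\le F(y)-\frac\mu2\|y-x_0\|^2=F(y)-\frac{\|\nabla F(y)\|^2}{2\mu}\le F(x_*),$$
so $F(x_0)=F(x_*)$. ∎

**Proof of Theorem 2.** For every $x$, the gradient bound, the condition on $\rho$, and (4) give
$$\|\nabla F(x)\|^2\le V_1\le\frac{\rho V_2}{\alpha\sqrt\gamma}\le B_0 .$$
Average over $x=x_0,\dots,x_{T-1}$. ∎

## B Negative Tolerances

This section is not needed for $\epsilon\ge0$. It records what happens to the original statements if $\epsilon<0$ is allowed.

**The PL bound.** Statement (2) remains true because its original hypotheses cannot all hold. The maximization argument in Appendix A, applied to $f_s$ with an arbitrary point in place of $x_0$, shows that $f_s$ is constant. This contradicts $V_2>0$.

**The non-convex bound for $-V_1/2\le\epsilon<0$.** An accepted update also passes (1) with tolerance $0$. Theorem 2 then gives the bound $\sqrt\gamma V_3/\alpha\le B$, and (3) follows.

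**The non-convex bound for $\epsilon<-V_1/2$.** Here the statement depends on how one reads "after $T$ updates".

If it means conditioning on $T$ acceptances, then (3) can fail. Take $d=n_s=1$ and $f(x;z)=zx$ with centered worker data, so that $F=0$. Let the server draw $z=1$ with probability $0.1$, and $z=0.1$ otherwise. Then $(V_1,V_2,V_3)=(1,\,0.01,\,0.109)$. Choose $L=k=1$, $\gamma=0.01$, $\rho=\gamma/4$, $\epsilon=-3/4$ and $\alpha=\rho V_2/\sqrt\gamma$. The pair $v=g=1$ passes (1), so a worker who always sends $1$ obtains $T$ acceptances with positive probability. The left side of (3) is $0$, while the right side is $B<0$.

The original proof instead treats $T$ acceptances as certain. It also takes $\nabla F$ to be $L$-Lipschitz, and takes $\mathbb E\|v-\nabla F(x_\tau)\|^2\le V_3$ at each accepted step. Under that reading, (3) holds by the calculation of Xie et al., which we condense here without claiming a new argument for this range.

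At step $t$, put $a=\nabla F(x_{t-1})$. Since $\|x_{t-1}-x_\tau\|\le k\gamma\sqrt{V_1}$, we have $\mathbb E\|v-a\|^2\le2V_3+2L^2k^2\gamma^2V_1$. The condition on $\rho$, the test (1), smoothness and Young's inequality give
$$\begin{aligned}
\alpha\sqrt\gamma\|a\|^2\le\rho\|g\|^2
&\le\gamma\epsilon+\gamma\langle a,g\rangle+\gamma\langle v-a,g\rangle\\
&\le\gamma\epsilon+F(x_{t-1})-F(x_t)+\frac{L\gamma^2}2V_1+\frac\gamma2\big(\|v-a\|^2+V_1\big).
\end{aligned}$$
Taking expectations, averaging over $t$ and using $F(x_T)\ge F(x_*)$ gives (3).
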